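# Sharp Shrinkage Conditions for Normal Data and Parameter-Dependent Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic programs with $\mathcal N(\mu,I)$ data in which optimizing with an estimate $\hat\mu$ costs $(\hat\mu-\mu)^\top Q_\mu(\hat\mu-\mu)$. Davarnia and Cornuéjols showed that shrinkage improves on the maximum likelihood estimator (MLE) if $\inf_\mu \operatorname{tr}Q_\mu/\lambda_{\max}(Q_\mu)>2$. We give conditions that are both necessary and sufficient. If $Q_\mu$ is bounded and uniformly positive definite, with a continuous derivative of order $1/|\mu|$, then the MLE is admissible exactly when some positive multiple $\pi(\mu)Q_\mu$ is divergence-free and passes a growth test. As a result, the MLE can be inadmissible in dimension two and admissible in any dimension. For semidefinite $Q_\mu$ with no regularity, we determine how fast a nonincreasing lower bound on the trace ratio may approach 2. We also characterize the closed convex cones of matrices on which every loss makes the MLE inadmissible.

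*Keywords:* Stochastic optimization, Maximum likelihood estimator, Admissibility, Shrinkage, Divergence-free matrix field

## 1. Introduction

The distribution in a stochastic program is seldom known. Usually its parameters are estimated by maximum likelihood, and the program is solved as if the estimates were exact. Davarnia and Cornuéjols [8] asked when another estimator leads to uniformly better decisions. They considered normal data with unknown mean $\mu$, and programs whose optimality gap is a quadratic form in the estimation error, with a matrix $Q_\mu\succeq0$ that may depend on $\mu$. They proved [8, Proposition 1] that shrinking toward any target improves on the MLE when

$$\inf_\mu \frac{\operatorname{tr}Q_\mu}{\lambda_{\max}(Q_\mu)}>2. \tag{1}$$

We replace (1) by exact conditions. Our main result, Proposition 2, decides admissibility for each well-conditioned, slowly varying $Q_\mu$ through a gradient condition and a one-dimensional integral. Proposition 3 shows that slow variation cannot be omitted. Two further results allow singular and discontinuous $Q_\mu$, as [8] does. Proposition 4 weakens (1) to an integral test that is sharp among continuous nonincreasing radial lower bounds on the ratio. Proposition 5 gives the exact condition when $Q_\mu$ ranges freely over a closed convex cone.

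## 2. Problem Description

Let $x\sim\mathcal N(\mu,I)$ with $\mu\in\mathbb R^n$ unknown, and consider the problem of maximizing $\mathcal F(\mu,y)=\mathbb E_\mu f(x,y)$ over $y\in\mathcal Y$. We observe $T\ge1$ independent copies of $x$, whose average $\bar x$ is the MLE. An estimator $\hat\mu$ is any measurable function of the sample. It yields a solution $\hat y_{\hat\mu}$ that maximizes $\mathcal F(\hat\mu,\cdot)$. As in [8, Proposition 1], we assume that the loss has the form

$$\max_{y\in\mathcal Y}\mathcal F(\mu,y)-\mathcal F(\mu,\hat y_{\hat\mu})=(\hat\mu-\mu)^\top Q_\mu(\hat\mu-\mu),\qquad 0\ne Q_\mu\succeq0. \tag{2}$$

The risk $\mathcal R(\mu,\hat\mu)$ is the expectation of (2).

**Example 1.** Such losses arise when the Hessian of the program is random. Let $H(x)\succeq0$ be $C^1$, with $H$ and its derivatives of polynomial growth. Take $\mathcal Y=\mathbb R^n$ and
$$f(x,y)=2y^\top\big(H(x)x-\operatorname{div}H(x)\big)-y^\top H(x)y,$$
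where the divergence is taken row by row. Gaussian integration by parts gives $\mathcal F(\mu,y)=2y^\top Q_\mu\mu-y^\top Q_\mu y$ with $Q_\mu=\mathbb E_\mu H(x)$. We may therefore take $\hat y_{\hat\mu}=\hat\mu$, and (2) holds.

We write $\nabla G$ for the Jacobian of a vector field $G$. For a symmetric matrix field $A$,
$$\operatorname{div}(AG)=\operatorname{tr}(A\nabla G)+(\operatorname{div}A)^\top G.$$
A locally integrable field $A$, or a matrix-valued measure, is *divergence-free* if $\int\operatorname{tr}(A\nabla\psi)=0$ for all $\psi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

## 3. Admissibility

Put $\Delta(\mu)=\mathcal R(\mu,\hat\mu)-\mathcal R(\mu,\bar x)$. The MLE is *inadmissible* if some $\hat\mu$ has $\Delta\le0$ everywhere and $\Delta<0$ somewhere, and *admissible* otherwise. Multiplying $Q_\mu$ by a positive function of $\mu$ affects neither notion.

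For $Q_\mu=I$, the MLE is inadmissible exactly when $n\ge3$ [11, 16]. The same holds for any constant positive definite matrix; see Berger [2]. The ratio in (1) appears in the work of Bock [3] on spherically symmetric estimators. Brown [5] and Shinozaki [14] studied simultaneous improvement over classes of constant weights, and theirs is the closest work to Proposition 5. The admissibility theorem for constrained programs in [8] was extended by Basu, Nguyen and Sun [1] to linear objectives over all compact sets and to some constrained quadratic programs with a fixed Hessian.

The closest precedent for Proposition 2 is Brown's theorem [4] relating admissibility under squared error to the recurrence of a diffusion, together with his heuristic method for more general problems [6]. Gradient conditions also occur in asymptotic second-order admissibility [7]. Our results concern exact risk at a fixed sample size, under a matrix that varies with the parameter.

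We use one identity throughout. Let $\hat\mu=\bar x+g$ with $\mathbb E_\mu|g|^2<\infty$ for all $\mu$, and put $G(\mu)=\mathbb E_\mu g$. Differentiation under the integral shows that $G$ is smooth and that $\nabla G=T\,\mathbb E_\mu[g(\bar x-\mu)^\top]$. Expanding (2) and applying Jensen's inequality gives

$$\Delta=\mathbb E_\mu[g^\top Q_\mu g]+\tfrac2T\operatorname{tr}(Q_\mu\nabla G)\ \ge\ G^\top Q_\mu G+\tfrac2T\operatorname{tr}(Q_\mu\nabla G). \tag{3}$$

If $g=g(\bar x)$ is weakly differentiable and $\mathbb E_\mu\|\nabla g\|<\infty$, then $\nabla G=\mathbb E_\mu\nabla g(\bar x)$ by Stein's identity [17].

## 4. Divergence-Free Loss

In this section we give a sufficient condition for admissibility. It combines the information inequality method of Hodges and Lehmann [10] and Stein [16] with the cutoff functions of the volume test for recurrence; see [9]. For background on divergence-free semidefinite fields, see Serre [13]. The growth test for a field $A\succeq0$ is

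$$\int^\infty\frac{r\,dr}{V_A(r)}=\infty,\qquad\text{where } V_A(r)=\int_{|\mu|\le r}\operatorname{tr}A(\mu)\,d\mu. \tag{4}$$

**Lemma 1.** *Let $A\succeq0$ be nonzero, locally integrable and divergence-free, and assume (4). Let $G$ be a $C^1$ vector field with $G^\top AG+\frac2T\operatorname{tr}(A\nabla G)\le\eta$ almost everywhere, where $\eta\ge0$ is integrable. Then $\int G^\top AG\le2\int\eta$.*

*Proof.* Let $0\le\chi\le1$ be Lipschitz with compact support. By mollification we may use $\chi^2G$ as a test field, so $\int\chi^2\operatorname{tr}(A\nabla G)=-2\int\chi\,\nabla\chi^\top AG$. Hence
$$\int\chi^2G^\top AG\le\int\eta+\frac4T\int\chi\,\nabla\chi^\top AG\le\int\eta+\frac12\int\chi^2G^\top AG+\frac8{T^2}\int|\nabla\chi|^2\operatorname{tr}A.$$

Fix $k$ with $V_A(2^k)>0$. Put $a_j=4^j/V_A(2^{j+1})$ and $S_l=\sum_{j=k}^la_j$. Since $V_A$ is nondecreasing, (4) implies that $S_l\to\infty$. Choose $\chi$ radial, equal to 1 for $|\mu|\le2^k$, and decreasing linearly by $a_j/S_l$ between the radii $2^j$ and $2^{j+1}$ for $k\le j\le l$. Then
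$$\int|\nabla\chi|^2\operatorname{tr}A\le\sum_{j=k}^l\frac{a_j^2}{4^jS_l^2}V_A(2^{j+1})=\frac1{S_l}.$$
Let $l\to\infty$ and then $k\to\infty$. □

**Proposition 1.** *Assume that the kernel of $Q_\mu$ does not depend on $\mu$. Suppose that, for some function $\pi>0$, the field $A=\pi Q$ is locally integrable, divergence-free and satisfies (4). Then the MLE is admissible.*

*Proof.* Let $\hat\mu=\bar x+g$ have $\Delta\le0$. Projecting $g$ onto the common range of the matrices $Q_\mu$ does not change the loss, so we may assume that $g$ lies in this range. Finiteness of the risk then gives $\mathbb E_\mu|g|^2<\infty$. By (3) and Lemma 1 with $\eta=0$, we have $G^\top Q_\mu G=0$ almost everywhere. Since $G$ is continuous and lies in the common range, $G\equiv0$. Now (3) gives $\Delta\ge0$, so $\Delta\equiv0$. □

Radial fields will supply several examples. With $r=|\mu|>0$ and $u=\mu/r$, direct differentiation gives

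$$\operatorname{div}\Big(\pi(r)\big[uu^\top+t(r)(I-uu^\top)\big]\Big)=\Big(\pi'+\frac{(n-1)(1-t)}r\,\pi\Big)u. \tag{5}$$

By approximation, this holds weakly on $\mathbb R^n\setminus\{0\}$ when $\pi$ is $C^1$ and $t$ is only continuous.

## 5. Slowly Varying Loss

We now prove a converse to Proposition 1. Assume that, possibly after multiplication by a positive function, $Q_\mu$ is $C^1$ and

$$I\preceq Q_\mu\preceq\kappa I,\qquad\|\nabla Q_\mu\|\le\frac{\kappa}{1+|\mu|} \tag{6}$$

for some constant $\kappa$. This covers, for instance, every positive definite polynomial matrix whose top-degree part is positive definite away from the origin.

For a positive $C^1$ function $\pi$, the field $\pi Q$ is divergence-free exactly when

$$\nabla\log\pi=-Q_\mu^{-1}\operatorname{div}Q_\mu. \tag{7}$$

If a solution exists, it is unique up to a constant factor.

For a vector field $g$, write $Dg(\mu)=\mathbb E_\mu\operatorname{tr}(Q_\mu\nabla g(\bar x))$. The next lemma turns an improvement at large $|\mu|$ into an improvement everywhere. Its use of separation to produce a prior follows an idea that goes back to Stein [15].

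**Lemma 2.** *Assume (6). Let $g_0$ be a $C^1$ field, with $g_0$ and $\nabla g_0$ of polynomial growth, such that for some $K,\gamma>0$ and all large $|\mu|$,*
$$-Dg_0(\mu)\ge\gamma\big(|\mu|^{-K}+\mathbb E_\mu|g_0(\bar x)|^2\big). \tag{8}$$
*Suppose that either (7) has no solution, or it has a solution $\pi$ and $\lim_{r\to\infty}\int_{|\mu|\le r}\pi\,Dg_0<0$. Then some estimator has $\Delta(\mu)<0$ for every $\mu$.*

*Proof.* Let $W$ be a positive continuous function equal to $-Dg_0$ outside a ball. By (8), $1/W$ has polynomial growth. For $g_1\in C_c^\infty$, both $Dg_1$ and $\mathbb E_\mu|g_1|^2$ decay faster than any power of $|\mu|$. Hence $D(g_0+g_1)/W$ extends continuously to the compact space $\mathbb R^n\cup\{\infty\}$, with value $-1$ at $\infty$. We claim that for some $g_1$ this function is negative everywhere.

Suppose not. Separate the affine set of these functions from the open cone of negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\mathbb R^n\cup\{\infty\}$ such that $\int D(g_0+g_1)/W\,d\nu\ge0$ for all $g_1$. Define $d\rho=d\nu/W$ on $\mathbb R^n$. Since $g_1$ ranges over a linear space,
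$$\int Dg_1\,d\rho=0\quad\text{for all }g_1\in C_c^\infty,\qquad\int Dg_0\,d\rho\ge\nu(\{\infty\})\ge0. \tag{9}$$
These integrals converge absolutely. Also $\rho\ne0$, since otherwise $\nu(\{\infty\})=1$ and (9) would read $0\ge1$.

The measure $\rho Q$ is a tempered distribution. The first part of (9) says that the convolution of $\operatorname{div}(\rho Q)$ with the $\mathcal N(0,I/T)$ density vanishes. Taking Fourier transforms gives $\operatorname{div}(\rho Q)=0$. Testing with the $C^1$ fields $Q^{-1}\zeta$, for $\zeta\in C_c^\infty$, we obtain
$$\nabla\rho=b\rho,\qquad b=-Q^{-1}\operatorname{div}Q,$$
in the sense of distributions.

Because its gradient is a measure, $\rho$ is a function of locally bounded variation. Because $b$ is continuous, $\rho\in L^p_{\rm loc}$ implies $\rho\in W^{1,p}_{\rm loc}$. Repeated Sobolev embedding shows that $\rho$ is continuous, and the equation then shows that it is $C^1$. Along each line $\rho$ solves a homogeneous linear differential equation, so it vanishes nowhere. Thus $\rho$ is a positive solution of (7) with $\int\rho\,Dg_0\ge0$. This contradicts the hypothesis and proves the claim.

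For the resulting field $g=g_0+g_1$, compactness gives $Dg\le-\gamma W$ on $\mathbb R^n$, and (8) gives $\mathbb E_\mu|g|^2\le CW$. By (3), the estimator $\bar x+\tau g(\bar x)$ has $\Delta\le(\kappa C\tau^2-2\gamma\tau/T)W$. This is negative for small $\tau>0$. □

**Proposition 2.** *Assume (6), and let $n,T\ge1$. The MLE is admissible if and only if*

*(i) equation (7) has a solution $\pi$, that is, $Q_\mu^{-1}\operatorname{div}Q_\mu$ is a gradient, and*

*(ii) $A=\pi Q$ satisfies (4) or, equivalently, $\displaystyle\int_1^\infty\frac{dr}{r^{n-1}\pi(re_1)}=\infty$, where $e_1$ is the first unit vector.*

*If (i) or (ii) fails, some estimator has strictly smaller risk than the MLE at every $\mu$.*

*Proof.* Suppose first that (i) fails. Take $K=n\kappa+2$ and $g_0(x)=x/(1+|x|^2)^{K/2}$. As $r=|\mu|\to\infty$, uniformly in $u=\mu/r$,
$$\mathbb E_\mu\nabla g_0=r^{-K}\big(I-Kuu^\top+o(1)\big),\qquad\mathbb E_\mu|g_0|^2=O(r^{2-2K}).$$
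By (6), $Dg_0\le r^{-K}(n\kappa-K+o(1))$. Hence (8) holds, and Lemma 2 gives the required estimator.

Now assume (i), and put $a(r)=1/(r^{n-1}\pi(re_1))$ for $r\ge1$. By (6) and (7), $|\nabla\log\pi|\le C/(1+|\mu|)$. Integrating along rays shows that $a(s)\asymp a(r)$ for $r/2\le s\le2r$, and that $a$ lies between two powers of $r$, up to constants. Integrating along great circles shows that $\pi(\mu)\asymp\pi(|\mu|e_1)$. For $n=1$, the last relation holds because $\pi$ is a multiple of $1/Q$.

Since $\operatorname{div}(A\mu)=\operatorname{tr}A$, the divergence theorem gives
$$V_A(r)=r\int_{|\mu|=r}u^\top Au\ \asymp\ \frac r{a(r)}.$$
The two forms of (ii) are therefore equivalent. If they hold, the MLE is admissible by Proposition 1.

It remains to treat the case $\int_1^\infty a<\infty$. Here $ra(r)\le C\int_r^{2r}a$ is bounded. Define
$$h(r)=1+\int_1^r\big(a(s)+s^{-3/2}\big)\,ds.$$
Then $h$ increases to a finite limit, and $h'(r)=O(1/r)$. Let $g_0$ be a $C^1$ field with
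$$g_0(x)=-h(|x|)\,A(x)^{-1}\frac{x}{|x|^n}\qquad\text{for }|x|\ge2.$$
For $|x|=s\ge2$ we have $|g_0|\le Ca(s)$ and $\|\nabla g_0\|\le Ca(s)/s$. Since $A$ is divergence-free,
$$\operatorname{tr}\big(Q_x\nabla g_0(x)\big)=\frac{\operatorname{div}(Ag_0)(x)}{\pi(x)}=-\frac{h'(s)}{s^{n-1}\pi(x)}\le-\gamma\,a(s)h'(s). \tag{10}$$

Let $r=|\mu|$ be large. The event $|\bar x-\mu|>r/2$ contributes $O(e^{-\gamma r^2})$ to each expectation below, which is negligible against any power of $r$. On its complement, the values of $a$ and $h'$ at $|\bar x|$ are comparable to their values at $r$, and $\|Q_\mu-Q_{\bar x}\|\le C|\bar x-\mu|/r$. Using (10) and $h'(r)\ge r^{-3/2}$, we obtain
$$\begin{aligned}
Dg_0(\mu)&=\mathbb E_\mu\operatorname{tr}(Q_{\bar x}\nabla g_0)+\mathbb E_\mu\operatorname{tr}\big((Q_\mu-Q_{\bar x})\nabla g_0\big)\\
&\le-\gamma\,a(r)h'(r)+C\,\frac{a(r)}{r^2}\ \le\ -\frac\gamma2\,a(r)h'(r).
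\end{aligned}$$
Moreover $\mathbb E_\mu|g_0|^2\le Ca(r)^2\le Ca(r)h'(r)$, and $ah'$ is bounded below by a power of $r$. This proves (8).

Finally, $G_0(\mu)=\mathbb E_\mu g_0=g_0(\mu)+O(a(r)/r)$ and $\pi\,Dg_0=\operatorname{div}(AG_0)$. Writing $\omega_n$ for the area of the unit sphere,
$$\int_{|\mu|\le r}\pi\,Dg_0=\int_{|\mu|=r}u^\top AG_0=-\omega_nh(r)+O(1/r).$$
The limit is negative, so Lemma 2 applies. □

The criterion does not involve $T$. For constant $Q$ we have $\pi=1$, and it reduces to $n\le2$. The dominating estimator is explicit outside a bounded set, up to the step size $\tau$, but the correction $g_1$ comes from an existence argument.

**Example 2.** Let $Q_\mu=(t+|\mu|^2)I+\beta\mu\mu^\top$ with $t>0$ and $\beta>-1$. For $t\ge n+\beta$, this is the loss of Example 1 with $H(x)=(t-n-\beta+|x|^2)I+\beta xx^\top$. A constant multiple of $Q_\mu/(1+|\mu|^2)$ satisfies (6). Since $\operatorname{div}Q_\mu=(2+(n+1)\beta)\mu$, the field
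$$A=\big(t+(1+\beta)|\mu|^2\big)^{-p/2}Q_\mu,\qquad p=\frac{2+(n+1)\beta}{1+\beta},$$
is divergence-free, and $V_A(r)\asymp r^{(n+\beta)/(1+\beta)}$ for $r\ge1$. The MLE is therefore admissible exactly when $\beta\ge n-2$. For $n\ge3$ and $\beta=n-2$, the ratio in (1) exceeds 2 at every $\mu$, and yet the MLE is admissible.

**Example 3.** Let $n=2$ and $Q_\mu=\operatorname{diag}(q(\mu),1)$, where $q\ge1$ is smooth and equals 1 outside a bounded set. Condition (i) forces $\partial_1\log q$ to be independent of $\mu_2$, and hence forces $q\equiv1$. Every nontrivial perturbation of this kind, however small, thus makes the MLE inadmissible in the plane. Condition (1) can never hold in this dimension.

The derivative bound in (6) cannot be omitted.

**Proposition 3.** *For $n\ge3$ there is a smooth, bounded, uniformly positive definite and divergence-free $Q_\mu$ for which the MLE is admissible, although $V_Q(r)\asymp r^n$.*

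*Proof.* For a unit vector $u$, put $B_u=uu^\top+(I-uu^\top)/(n-1)$. Choose $M\succ0$ with cofactor matrix $B_{e_1}$. Let $\xi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. The Hessian of
$$\tfrac12|x|^2+\tfrac12\,\xi(\delta\log|x|)\,x^\top(M-I)x$$
is $(1-\xi)I+\xi M+O(\delta)$, so it is uniformly positive definite for small $\delta>0$. Its cofactor matrix $S(x)$ is smooth, positive definite and, by the Piola identity, divergence-free. It equals $B_{e_1}$ at the origin and $I$ outside the unit ball.

Choose a locally finite set of points $\mu_i$ with nonintegral norms such that every $\mu$ lies within $e^{-|\mu|}$ of one of them. Surround these points by disjoint closed balls that meet no sphere of integer radius about the origin. On the $i$th ball, let $Q$ be a rotated copy of $S$, with its argument translated and dilated, such that $Q_{\mu_i}=B_{\mu_i/|\mu_i|}$. Elsewhere let $Q=I$.

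Suppose that $\bar x+g$ has $\Delta\le0$. Then $\sup_\mu\mathbb E_\mu|g|^2<\infty$, so $G$ and its first two derivatives are bounded, by the Cauchy–Schwarz inequality. Thus $\Phi=GG^\top+\frac2T\nabla G$ is bounded and Lipschitz. By (3), $\operatorname{tr}(Q_\mu\Phi(\mu))\le0$. Applying this at the nearest $\mu_i$ gives
$$\operatorname{tr}\big(B_{\mu/|\mu|}\Phi(\mu)\big)\le Ce^{-|\mu|}\qquad\text{for }|\mu|\ge2.$$

For an integer $R\ge2$, let $A=Q$ on $|\mu|\le R$ and $A=(R/|\mu|)^{n-2}B_{\mu/|\mu|}$ outside. This field is divergence-free, by (5) and because $Au=u$ on both sides of the sphere $|\mu|=R$. It has $V_A(r)=O(r^2)$, so Lemma 1 gives
$$\int_{|\mu|\le R}G^\top QG\le2C\int_{|\mu|>R}e^{-|\mu|}\,d\mu.$$
Letting $R\to\infty$ yields $G\equiv0$, and (3) then gives $\Delta\equiv0$. □

## 6. Loss without Regularity

We return to the generality of [8], where $Q_\mu$ may be singular and may depend on $\mu$ in any way. Let $n\ge3$, and let $\varepsilon:[0,\infty)\to[0,n-2]$ be continuous and nonincreasing. Consider the losses satisfying

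$$\operatorname{tr}Q_\mu\ge\big(2+\varepsilon(|\mu|)\big)\lambda_{\max}(Q_\mu)\quad\text{for all }\mu, \tag{11}$$

and define
$$J=\int_1^\infty\exp\Big(-\int_1^r\frac{\varepsilon(s)}s\,ds\Big)\frac{dr}r.$$
Integrals of this form appear in the work of Meyers and Serrin [12] on exterior Dirichlet problems.

**Proposition 4.** *(i) If $J<\infty$, then for every target $x^0$ and every $T$ there is a positive function $c$ such that*
$$\tilde x=\bar x-\frac{c(|\bar x-x^0|)}{T|\bar x-x^0|^2}(\bar x-x^0)$$
*has strictly smaller risk than the MLE at every $\mu$, for every loss satisfying (11).*

*(ii) If $J=\infty$, the MLE is admissible for some positive definite loss satisfying (11) with equality.*

*Proof.* (i) Let $R\ge\max\{4,2|x^0|\}$, to be fixed below, and put $\varepsilon_R(r)=\varepsilon(2r+R)$. For $r\ge1$ define
$$w(r)=\exp\Big(-\int_1^r\frac{\varepsilon_R(s)}s\,ds\Big),\qquad U(r)=\int_r^\infty\frac{w(s)}s\,ds,\qquad c(r)=\frac{w(r)}{U(r)}.$$
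For $r<1$ let $c(r)=c(1)$.

Since $\varepsilon_R(s)\ge\varepsilon((R+2)s)$ for $s\ge1$, a change of variables gives $U(1)\le(R+2)^{n-2}J<\infty$. For $s\ge r\ge1$, monotonicity gives $w(s)\ge w(r)(s/r)^{-\varepsilon_R(r)}$, and integration yields $c(r)\le\varepsilon_R(r)$. This bound extends to $r<1$ by monotonicity. Also, $rc'/c=c-\varepsilon_R$ for $r>1$, and $c'=0$ for $r<1$. In both ranges,
$$0\le4+c-2rc'/c\le4+2\varepsilon_R-c.$$

Write $\bar x-x^0=ru$ with $|u|=1$, and put $\lambda=\lambda_{\max}(Q_\mu)$. The Jacobian of $\tilde x-\bar x$ is $O(r^{-2})$, so Stein's identity applies for $n\ge3$. By (3) and (11),
$$\begin{aligned}
T^2\Delta&=\mathbb E_\mu\Big[\frac c{r^2}\Big((4+c-2rc'/c)\,u^\top Q_\mu u-2\operatorname{tr}Q_\mu\Big)\Big]\\
&\le\lambda\,\mathbb E_\mu\Big[\frac c{r^2}\big(2\varepsilon_R(r)-2\varepsilon(|\mu|)-c\big)\Big]\\
&\le\lambda\Big(-\mathbb E_\mu\frac{c^2}{r^2}+2(n-2)^2\,\mathbb E_\mu\frac{\mathbf 1\{2r+R<|\mu|\}}{r^2}\Big).
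\end{aligned}$$
For $|\mu|\le R$ the indicator vanishes, so $\Delta<0$.

Now let $m=|\mu|>R$. On the event in the indicator, $r<m$ and $|\bar x-\mu|>m/2$. The second expectation is therefore at most $Cm^{n-2}e^{-Tm^2/8}$. The event $|\bar x-\mu|\le1$ has a fixed positive probability. On it we have $1\le r\le2m$, and hence
$$c(r)\ge\frac{(2m)^{2-n}}{U(1)}\ge\gamma m^{4-2n}.$$
The first expectation is thus at least $\gamma m^{6-4n}$. The constants do not depend on $R$ or on the loss. For $R$ large enough, $\Delta<0$ for all $m>R$ as well.

(ii) With $r=|\mu|$ and $u=\mu/r$ (take $u=e_1$ at the origin), let
$$Q_\mu=uu^\top+\frac{1+\varepsilon(r)}{n-1}(I-uu^\top),\qquad\pi=r^{2-n}\exp\Big(\int_1^r\frac{\varepsilon(s)}s\,ds\Big).$$
Then (11) holds with equality. By (5), $A=\pi Q$ is divergence-free away from the origin. Since $\pi\le r^{2-n}$ for $r\le1$, the field is locally integrable and the boundary terms on small spheres tend to zero. It is therefore divergence-free on $\mathbb R^n$. The divergence theorem gives $V_A(r)=\omega_nr^n\pi(r)$, so (4) is equivalent to $J=\infty$. Proposition 1 completes the proof. □

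Condition (1) is the case of a positive constant $\varepsilon$, for which the proof gives $c\equiv\varepsilon$. Proposition 4 also allows the infimum in (1) to equal 2. If $\varepsilon(r)=\beta/\log r$ for large $r$, then (11) guarantees inadmissibility exactly when $\beta>1$.

Condition (1) can also be read as confining $Q_\mu$ to a convex cone. Our last result identifies all closed convex cones that can play this role.

**Proposition 5.** *Let $\mathcal K\neq\{0\}$ be a closed convex cone of positive semidefinite matrices. The following are equivalent.*

*(a) The MLE is inadmissible for every choice of $Q_\mu\in\mathcal K\setminus\{0\}$.*

*(b) We have $n\ge3$, and for some $k\ge0$ there is a homogeneous polynomial map $P:\mathbb R^n\to\mathbb R^n$ of degree $2k+1$ such that $v(x)=P(x)/|x|^{2k+2}$ satisfies*
$$\operatorname{tr}(Q\nabla v(u))>0\qquad\text{for all }Q\in\mathcal K\setminus\{0\}\text{ and }|u|=1.$$

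*Under (b), the estimator $\bar x-\frac cT\,v(\bar x-x^0)$ has strictly smaller risk than the MLE at every $\mu$, for every such loss and every target $x^0$, provided that*
$$0<c<\inf_{Q,u}\frac{2\operatorname{tr}(Q\nabla v(u))}{v(u)^\top Qv(u)}. \tag{12}$$
*Here a ratio with zero denominator counts as $+\infty$.*

*Proof.* Let $Z$ be the compact set of pairs $(u,Q)$ with $|u|=1$, $Q\in\mathcal K$ and $\operatorname{tr}Q=1$.

Assume (b). The infimum in (12) is positive by compactness. The field $v$ is homogeneous of degree $-1$ and $n\ge3$, so Stein's identity applies. With $\bar x-x^0=ru$, equation (3) gives
$$T^2\Delta=\mathbb E_\mu\Big[\frac c{r^2}\Big(c\,v(u)^\top Q_\mu v(u)-2\operatorname{tr}(Q_\mu\nabla v(u))\Big)\Big]<0.$$
This proves the last assertion, and with it (a).

Now assume that (b) fails. If $n\le2$, Proposition 1 applies to any constant loss, so (a) fails. Let $n\ge3$. The fields $P/|x|^{2k+2}$, over all $k$, form a linear space $\mathcal V$. None of the functions $\operatorname{tr}(Q\nabla v(u))$ with $v\in\mathcal V$ is positive throughout $Z$. By separation, there is a probability measure $\nu$ on $Z$ with
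$$\int\operatorname{tr}(Q\nabla v(u))\,d\nu=0\qquad\text{for all }v\in\mathcal V. \tag{13}$$
Each such $\nabla v$ is even, so we may take $\nu$ invariant under $u\mapsto-u$.

Equation (13) extends to every field $v$ that is smooth away from the origin and positively homogeneous of degree $-1$. The even part of $v$ has an odd Jacobian and contributes zero. The odd part is a $C^1$ limit, on the sphere, of odd polynomial maps. Each of these agrees on the sphere with a member of $\mathcal V$, and homogeneity determines the radial derivatives.

Let $\varphi$ be the $\mathcal N(0,I)$ density, and define
$$Q_\mu=\int_Z\int_0^\infty Q\,\varphi(\mu-ru)\,r\,dr\,d\nu(u,Q).$$
This field is smooth and takes values in $\mathcal K\setminus\{0\}$. Its kernel does not depend on $\mu$, because $\varphi>0$. Applying (13) to $v(x)=e_j\int_0^\infty\varphi(\mu-rx)\,dr$ shows that the $j$th component of $\operatorname{div}Q_\mu$ vanishes. Finally, with $z\sim\mathcal N(0,I)$,
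$$V_Q(R)=\int_Z\int_0^\infty\Pr(|ru+z|\le R)\,r\,dr\,d\nu\le\tfrac12\,\mathbb E(R+|z|)^2=O(R^2).$$
By Proposition 1 with $\pi=1$, the MLE is admissible for this loss. Hence (a) fails. □

For $P(x)=x$, condition (b) is the trace condition (1) on $\mathcal K$, and (12) becomes the range $0<c<\inf 2\operatorname{tr}Q/\lambda_{\max}(Q)-4$ found in [8]. Allowing polynomial shrinkage directions of arbitrary odd degree turns this sufficient condition into a characterization, although the proof gives no bound on the degree needed.
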